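# The Same-Decision Probability Is Hard on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Same-Decision Probability* (SDP) measures how likely a threshold-based decision is to survive further observations. Its known hardness proofs use carefully tuned probability tables, which leaves room for an exact algorithm that is fast on typical networks. We show that no such algorithm exists unless $\mathrm{P}^{\#\mathrm{P}}=\mathrm{BPP}$. Our networks are binary Naive Bayes networks in which at least $n^{\Omega(1)}$ of the $n$ attributes are also joined in a chain, so they have treewidth two. When their probabilities are drawn independently and uniformly, with a sufficiently large polynomial number of bits, computing the SDP on even an inverse-polynomial fraction of them is #P-hard under randomized reductions. The same holds for the non-myopic value of information with the margin reward, and for a wider class of randomly perturbed tables. For uniform tables and exponentially small failure probability, we also determine the attainable precision up to a constant factor. There are constants $c,C>0$ such that $cn$ bits of the SDP can be computed in polynomial time, while $Cn$ bits are #P-hard.

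## 1. Introduction

Bayesian networks support decisions in medical diagnosis, fault detection and classification, where a common policy is to act once the probability of a hypothesis passes a threshold (Pauker & Kassirer, 1980; Friedman, Geiger, & Goldszmidt, 1997). Before acting, one would like to know whether the tests not yet performed are likely to overturn the decision. The *Same-Decision Probability* (SDP) of Darwiche and Choi (2010) answers this question.

Chen, Choi, and Darwiche (2014) gave an exact search algorithm for the SDP and reported good performance on real and randomly generated networks. They also proved that the problem is NP-hard in Naive Bayes networks. Their reduction detects whether some weights of evidence cancel exactly, and any continuous perturbation of the tables destroys such a cancellation. One may therefore hope that a better algorithm would run in polynomial time on most networks of simple structure. This is what happens for the closely related knapsack optimization problem (Beier & Vöcking, 2004).

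In this paper, we show that it does not happen for the SDP, unless every #P function can be computed in randomized polynomial time. Take a binary Naive Bayes network, join at least $n^{\Omega(1)}$ of its $n$ attributes in a chain, and fill its tables with uniformly random numbers of sufficiently large polynomial length. We prove that a polynomial-time algorithm that finds the SDP on an $n^{-k}$ fraction of these networks solves every instance of every problem in #P. The result extends to perturbed networks, to weak sensors, and to the non-myopic value of information with the margin reward. To our knowledge, these are the first average-case hardness results for either query. We also give an algorithm for the first $\Omega(n)$ bits of the SDP. For uniform tables and exponentially small failure probability, we show that this number of bits is optimal up to a constant factor, under the same assumption.

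Reductions from the worst case to the average case usually interpolate a polynomial along a line from a random instance to a hard one. The SDP is discontinuous along such a line, since it jumps whenever one of the $2^n$ instantiations crosses the threshold. We instead follow a curve of networks that all have the *same posterior*, so that no instantiation crosses. The hard instance must then be present in the random posterior from the start, and we show how to plant it there.

Section 2 introduces notation and reviews earlier work, and Section 3 defines the random networks and states the results. Section 4 describes the networks that share a posterior, and Section 5 gives the planting procedure. We prove the lower bounds in Section 6, present the algorithm in Section 7, and conclude in Section 8.

## 2. Related Work

We first fix notation, and then review what is known in the worst case and on average.

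### 2.1 Notation

The hypothesis variable $D$ has values $d$ and $\bar d$. The hidden attributes $\mathbf H=\{H_1,\dots,H_n\}$ have values $\pm1$, and the evidence is empty. For a threshold $T$, let

$$w(\mathbf h)=\ln\frac{Pr(d\mid \mathbf h)}{Pr(\bar d\mid \mathbf h)},\qquad \lambda=\ln\frac{T}{1-T}.$$

We study the two quantities

$$SDP=\sum_{\mathbf h}[w(\mathbf h)\ge\lambda]\,Pr(\mathbf h),\qquad M=\sum_{\mathbf h}\bigl|Pr(d,\mathbf h)-Pr(\bar d,\mathbf h)\bigr|.$$

If $Pr(d)<T$, the probability of keeping the current decision is $1-SDP$, which is an equivalent query. The quantity $M$ is the *expected margin*. Subtracting $|Pr(d)-Pr(\bar d)|$ from it gives the non-myopic value of information (VOI) for the margin reward, and $(1-M)/2$ is the Bayes error. When treating $M$, we set $\lambda=0$.

We write $Pr$ for the distribution of a network, and $\mathbb P$ and $\mathbb E$ for the random choice of the network and the coins of an algorithm. A quantity is *negligible* if it is $n^{-\omega(1)}$. All estimates are for sufficiently large $n$.

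### 2.2 Worst-Case Complexity

Choi, Xue, and Darwiche (2012) proved that the SDP is $\mathrm{PP}^{\mathrm{PP}}$-complete in general networks. Chen et al. (2014) extended this to a general problem of computing expected rewards, and Oztok, Choi, and Darwiche (2016) gave an exact algorithm based on knowledge compilation. Computing the VOI is #P-hard in Naive Bayes networks (Krause & Guestrin, 2009). So is computing the total variation distance between product distributions (Bhattacharyya et al., 2023), which is the expected margin under a uniform prior. For product distributions and Markov chains, that distance has a fully polynomial approximation scheme (Feng, Liu, & Liu, 2024), which yields $O(\log n)$ significant bits in polynomial time. All of these hardness results let the reduction choose the tables.

### 2.3 Average-Case Complexity

Lipton (1991) used interpolation to show that the permanent is hard on average. Cai, Pavan, and Sivakumar (1999) lowered the required success rate to an inverse polynomial, using the list decoder of Sudan (1997). Related results hold for Gaussian permanents (Aaronson & Arkhipov, 2011) and for the Sherrington–Kirkpatrick partition function (Gamarnik & Kızıldağ, 2021). These quantities are low-degree polynomials in suitable inputs. In our networks the corresponding polynomials, the marginals, can be computed in linear time, and the difficulty comes entirely from the threshold.

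We borrow the outer structure of those reductions, along with several other ideas. The fact that many Bayesian network classifiers share one logistic posterior is studied by Roos et al. (2005). Hiding a known solution in a nearly uniform instance goes back to Impagliazzo and Naor (1996) and Ajtai (1996). Fourier analysis of random signed sums was used for number partitioning by Borgs, Chayes, and Pittel (2001). Arora and Khot (2003) studied Sudan's method for noisy real data, and Cai and Hemachandra (1991) showed that short lists of candidates suffice for exact counting. We prove the versions that we need.

## 3. The Same-Decision Probability in Random Networks

In our networks, $D$ is a parent of every attribute. An attribute $H_i$ is *linked* if $H_{i-1}$ is also its parent, and there are no other edges. These are special cases of augmented Naive Bayes networks (Friedman et al., 1997). Conditioning on $D$ leaves only paths, so the constrained width in the algorithm of Chen et al. (2014) is at most one.

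A linked attribute has two *rows* $(i,a)$, one for each value $a$ of $H_{i-1}$. An unlinked attribute has a single row, which we denote by both $(i,+)$ and $(i,-)$. The parameter vector $\theta$ consists of at most $4n+1$ log-odds:

- $x_0$, the log-odds of $Pr(d)$;
- $x_{ia}$, the log-odds of $H_i=+1$ in row $(i,a)$ given $d$;
- $y_{ia}$, the log-odds of $H_i=+1$ in row $(i,a)$ given $\bar d$.

A probability is uniform on $(0,1)$ exactly when its log-odds has the standard logistic density $e^{-x}/(1+e^{-x})^2$. This suggests the following model.

**Definition 1.** *An **ensemble** with constant $K\ge1$ specifies the following, in time polynomial in $n$:*

1. *a structure in which $H_2,\dots,H_{\lceil n^{1/K}\rceil}$ are linked, and other attributes may or may not be;*
2. *a rational noise level $\sigma\in[n^{-K},1]$;*
3. *a rational center $\theta^*_j\in[-K\sigma,K\sigma]$ for each parameter;*
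4. *a rational threshold $T$ with $|\lambda|\le K\sigma\sqrt n$.*

*A random network has parameters $\theta_j=\theta_j^*+\sigma G_j$, where the $G_j$ are independent standard logistic variables.*

Taking $\sigma=1$ and zero centers gives uniformly random tables. Taking a small constant $\sigma$ and a large $K$ gives slight perturbations of any efficiently specified networks of this structure with bounded log-odds. Taking $\sigma$ near $n^{-1/2}$ gives many weak sensors. Any fixed rational $T\in(0,1)$ is allowed in all three cases. Constants below may depend on $K$.

An algorithm receives the network *rounded to $b$ bits*: each probability is replaced by the midpoint of the dyadic interval of length $2^{-b}$ containing it. Here $b=b(n)$ is polynomially bounded and computable in time polynomial in $n$.

**Definition 2.** *An algorithm **obtains $\beta$ bits with success rate $p$** if, for all sufficiently large $n$, its output is within $2^{-\beta}$ of the value of the query on the rounded network with probability at least $p$.*

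An exact answer provides any number of bits. We can now state the results, which hold for every ensemble.

**Theorem 1.** *Let $k\ge1$ be an integer, $\beta=n^{8k+5}$ and $b\ge\beta$. If a randomized polynomial-time algorithm obtains $\beta$ bits of the SDP, or of the expected margin, with success rate $n^{-k}$, then $\mathrm{P}^{\#\mathrm{P}}=\mathrm{BPP}$.*

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $C$ with the following property. Let $\beta=Cn\log_2(2/\sigma)$ and $b\ge\beta$. If a randomized polynomial-time algorithm obtains $\beta$ bits of the SDP, or of the expected margin, with success rate $1-2^{-\varepsilon n}$, then $\mathrm{P}^{\#\mathrm{P}}=\mathrm{BPP}$.*

**Theorem 3.** *There is a constant $c>0$ such that, for $b\ge6n$, a deterministic polynomial-time algorithm obtains $cn$ bits of the SDP with success rate $1-2^{-cn}$.*

For constant $\sigma$, Theorems 2 and 3 match up to a constant factor in the number of bits. For every ensemble, they match up to a factor $O(\log n)$.

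We first deal with rounding. Call $\theta$ *regular* if all its parameters have absolute value at most $K+n$ and $|w(\mathbf h)-\lambda|\ge2^{-3n}$ for all $\mathbf h$.

**Lemma 1.** *A random network is regular with probability at least $1-2^{-n}$. If it is regular and $b\ge6n$, rounding changes each of $w(\mathbf h)$, $\ln Pr(\mathbf h)$, $SDP$ and $M$ by at most $2^{2n+1-b}$.*

*Proof.* We have $\mathbb P(|G_j|>n)\le2e^{-n}$. Also, $w(\mathbf h)$ is $x_0$ plus an independent term, so its density is at most $1/(4\sigma)$. A union bound over the parameters and instantiations gives the first claim.

In a regular network, all table entries are at least $e^{-K-n}/2$. Rounding therefore changes $\ln Pr(d,\mathbf h)$ and $\ln Pr(\bar d,\mathbf h)$ by at most $2(n+1)e^{K+n}2^{-b}\le2^{2n-b}$. This is too little to move any $w(\mathbf h)$ across $\lambda$, and the bounds follow. □

## 4. Separating the Decision from the Distribution

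Consider the following two networks with one attribute, and let $T=1/2$.

| $Pr(d)$ | $Pr(+\mid d)$ | $q=Pr(+\mid\bar d)$ | $Pr(d\mid +)$ | $Pr(d\mid -)$ | $SDP$ |
|---|---|---|---|---|---|
| 1/2 | 0.80 | 0.20 | 0.8 | 0.2 | 1/2 |
| 5/7 | 0.96 | 0.60 | 0.8 | 0.2 | 6/7 |

Their posteriors agree, but their SDPs differ. There is one network with this posterior for every $q\in(0,1)$, and on this family $SDP/Pr(\bar d)=5q$ is a polynomial. We now describe such families in general.

Let $\psi(x)=\ln(2\cosh(x/2))$. A row with log-odds $x$ gives the value $h$ probability $\exp(hx/2-\psi(x))$. Define

$$\alpha_{ia}=\psi(y_{ia})-\psi(x_{ia}),\qquad e_i=\alpha_{i+}-\alpha_{i-},\qquad e_{n+1}=0.$$

Attribute $i$ contributes $h_i(x_{ia}-y_{ia})/2+\alpha_{ia}$ to $w(\mathbf h)$, where $a=h_{i-1}$. Collecting terms gives

$$w(\mathbf h)=v_0+\sum_{i=1}^n v_ih_i+\sum_{i\text{ linked}}u_ih_{i-1}h_i, \tag{1}$$

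where

$$v_i+au_i=\tfrac12(x_{ia}-y_{ia}+e_{i+1}),\qquad v_0=x_0+\tfrac12\sum_i(\alpha_{i+}+\alpha_{i-}). \tag{2}$$

We set $u_i=0$ when $i$ is unlinked or $i=n+1$. Note that $u_i$ depends only on the table of $H_i$, and $v_i$ only on the tables of $H_i$ and $H_{i+1}$.

Let $\mathbf v$ be the vector of all coefficients in Equation 1, and let $\mathbf y$ be the vector of all $y_{ia}$. Thus $\mathbf v$ determines the posterior, and $\mathbf y$ determines $Pr(\mathbf H\mid\bar d)$. Given any $\mathbf v$ and $\mathbf y$, we can solve Equation 2 for $x_{ia}$ in the order $i=n,\dots,1$, and then for $x_0$. Hence $\theta\mapsto(\mathbf v,\mathbf y)$ is a smooth bijection. Its Jacobian is block triangular with constant diagonal blocks, so its determinant is constant.

We identify a network with the pair $(\mathbf v,\mathbf y)$, and write $\mu(\mathbf v,\mathbf y)$ for the density of a random network in these coordinates. This density varies slowly.

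**Lemma 2.** *There are a constant $C_1$ and a function $L\le n^2$ of the network, with $\mathbb E L\le C_1n$, such that the following holds. If $(\mathbf v',\mathbf y')$ differs from $(\mathbf v,\mathbf y)$ by at most $\delta$ in each coordinate, then*

$$|\ln\mu(\mathbf v',\mathbf y')-\ln\mu(\mathbf v,\mathbf y)|\le31\,\delta\,L(\mathbf v,\mathbf y)/\sigma.$$

*Proof.* At the point $(\mathbf v,\mathbf y)$, define

$$\kappa_i=\tanh(|x_{i+}-x_{i-}|/4),\qquad L_{n+1}=0,\qquad L_i=1+\kappa_iL_{i+1},\qquad L=\sum_{i=1}^nL_i.$$

Then $n\le L\le n^2$. The variable $\kappa_i$ is independent of $L_{i+1}$, and its mean is at most the constant $\kappa=\mathbb E\tanh((2K+|G_1-G_2|)/4)<1$. Hence $\mathbb EL\le n/(1-\kappa)$.

Write $\Delta$ for the change between the two points. By Equation 2, $\Delta x_{ia}=-\Delta e_{i+1}+r_{ia}$ with $|r_{ia}|\le5\delta$. Since $\psi'(x)=\frac12\tanh(x/2)$, the function $\psi$ is $\frac12$-Lipschitz, and $t\mapsto\psi(x_{i+}+t)-\psi(x_{i-}+t)$ is $\kappa_i$-Lipschitz. Applying the common shift first, and then the $r_{ia}$ and the changes in $\mathbf y$, we get

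$$|\Delta e_i|\le\kappa_i|\Delta e_{i+1}|+6\delta.$$

By induction, $|\Delta e_i|\le6\delta L_i$. It follows that $|\Delta x_{ia}|\le5\delta+6\delta L_{i+1}$ and $|\Delta x_0|\le(1+3n+3L)\delta$. The absolute changes of all parameters thus sum to at most $(16n+15L)\delta\le31L\delta$. The log-density of each parameter is $(1/\sigma)$-Lipschitz, which proves the lemma. □

## 5. Planting a Counting Problem

Suppose three consecutive attributes have coefficients $v_i$ equal to $0.9$, $0.5$ and $0.3$. If we allow only the patterns $(+,-,-)$ and $(-,+,+)$, their linear terms contribute $\pm0.1$, and the terms on the two edges between them are constant. A long block offers exponentially many pairs of opposite patterns, so it can imitate one attribute with a very precisely chosen weight. We first find suitable patterns, and then move the distribution onto them.

### 5.1 Blocks

Let $\ell=\lfloor n^{1/(10K)}\rfloor$ and $m\le\ell$. At the start of the chain, lay out blocks $I_0,\dots,I_m$ of $2\ell^4+1$ consecutive positions each. Place one *separator* position before the first block, between consecutive blocks, and after the last. This *prefix* has $O(\ell^5)$ positions, so it fits in the chain. The remaining positions form the *tail*. The second, fourth, and subsequent even positions of a block are its $\ell^4$ *tuning positions*.

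We will choose a pattern $\mathbf s\in\{\pm1\}^n$ that equals $+1$ at the separators, at the first position of each block, and at all non-tuning positions of $I_0$. For $\mathbf z\in\{\pm1\}^m$, obtain $\mathbf h^{\mathbf z}$ from $\mathbf s$ by multiplying block $I_j$ by $z_j$, for $j=1,\dots,m$. Equation 1 becomes

$$w(\mathbf h^{\mathbf z})=A_0+\sum_{j=1}^mA_jz_j. \tag{3}$$

For $j\ge1$ we have $A_j=\sum_{i\in I_j}\xi_is_i$. Here $\xi_i=v_i$, except that we add $u_i$ at the first position of the block and $u_{i+1}$ at the last. The term $A_0$ collects everything else. In $A_0$, the sign at a tuning position $i$ of $I_0$ has coefficient $\xi_i=v_i+u_i+u_{i+1}$. Thus, for every $j\ge0$,

$$A_j=B_j+\sum_{\text{tuning }i\in I_j}\xi_is_i,$$

where $B_j$ does not depend on the tuning signs of $I_j$.

The *control coefficient* of $I_0$ is $v_0$. For $j\ge1$, the control coefficient of $I_j$ is the $v_i$ at its first position. Adding a number to the control coefficient of $I_j$ adds that number to $A_j$, and changes no other term of Equation 3.

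### 5.2 Typical Posteriors

Let $\zeta=2^{-7\ell}$, and let $\nu$ be a sum of two independent uniform variables on $[-\zeta/2,\zeta/2]$. For fixed $\mathbf v$, let $p_j$ be the density of

$$X_j=\nu+\frac1\sigma\sum_{\text{tuning }i\in I_j}\xi_is_i$$

when the tuning signs are independent and uniform.

**Definition 3.** *The vector $\mathbf v$ is **typical** if:*

1. *$|v_i|,|u_i|\le\sigma\ell$ for all $i\ge1$;*
2. *$\max_{\mathbf h}w(\mathbf h)\ge\lambda+\sigma n^{3/4}$ and $\min_{\mathbf h}w(\mathbf h)\le\lambda-\sigma n^{3/4}$;*
3. *$p_j(x)\ge1/(100\ell^3)$ and $|p_j(x)-p_j(x')|\le|x-x'|+2^{1-\ell}$, for all $j$ and all $x,x'\in[-8\ell,8\ell]$.*

**Lemma 3.** *The vector $\mathbf v$ of a random network is typical except with negligible probability.*

The proof is in Appendix A.

### 5.3 The Planting Algorithm

We are given targets with $|\tau_0-\lambda|\le\sigma$ and $|\tau_j|\le\sigma$ for $j\ge1$, and want each $A_j$ to be exponentially close to $\tau_j$. Algorithm 1 searches only until the error is polynomially small, and removes the rest by adjusting the control coefficients. The adjustments are nearly uniform whatever the typical vector $\mathbf v$ is, so they barely change its distribution.

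---

**Algorithm 1.** Planting.

**input:** $\mathbf v$ and targets $\tau_0,\dots,\tau_m$
**output:** a pattern $\mathbf s$ and a vector $\mathbf v'$

Let $\rho=n^{-3}$. For $j=1,\dots,m$, and then for $j=0$:

1. *Coarse step.*
   - If $j\ge1$, scan the non-tuning positions of $I_j$ after the first. Choose each $s_i$ so that $\xi_is_i$ opposes the running sum.
   - If $j=0$, find a maximizer and a minimizer of $w$ by dynamic programming. Change the tail of $\mathbf s$ from that of the maximizer to that of the minimizer, one sign at a time. Stop when $B_0$ crosses $\tau_0$, and give up if it never does.
2. *Fine step.* Draw the tuning signs of $I_j$ and $\nu$ afresh until $U_j=(B_j-\tau_j)/\sigma+X_j$ lies in $[0,\rho]$. Give up after $n^4$ trials.

Obtain $\mathbf v'$ from $\mathbf v$ by subtracting $\sigma U_j$ from the control coefficient of each block $I_j$.

---

Run the algorithm on a random network $(\mathbf v,\mathbf y)$. Let $\mathcal G$ be the event that $\mathbf v$ is typical and the algorithm does not give up. For a measurable function $f$ from networks to $[0,1]$, write $\mu(f)$ for its mean over the ensemble.

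**Proposition 1.** *On $\mathcal G$, the coefficients of Equation 3 for $\mathbf v'$ satisfy $|A_j-\tau_j|\le\sigma\zeta$ for all $j$. Moreover, for every $f$,*

$$\tfrac12\mu(f)-\mathrm{negl}(n)\ \le\ \mathbb E\bigl[1_{\mathcal G}\,f(\mathbf v',\mathbf y)\bigr]\ \le\ 2\mu(f).$$

*Proof.* Before the adjustment, $A_j-\tau_j=\sigma(U_j-\nu)$. Afterwards it is $-\sigma\nu$, which gives the first claim.

Fix a typical $\mathbf v$. We check that each coarse step achieves $|B_j-\tau_j|\le7\sigma\ell$. For $j\ge1$, the running sum never exceeds $\max|\xi_i|\le2\sigma\ell$ in absolute value. For $j=0$, suppose that $\mathbf s$ has the same tail as $\mathbf h$. Then $B_0$ and $w(\mathbf h)$ differ only in terms involving the prefix, so they differ by $O(\sigma\ell^6)=o(\sigma n^{3/4})$. By condition 2 of Definition 3, a crossing occurs. Each sign change moves $B_0$ by at most $6\sigma\ell$, as required.

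The fine step therefore asks for $X_j$ to lie in an interval of length $\rho$ inside $[-8\ell,8\ell]$. By condition 3, each trial succeeds with probability at least $\rho/(100\ell^3)$, so giving up has negligible probability. Also by condition 3, given all earlier choices, the accepted $U_j$ has density $(1\pm O(\ell^3\rho))/\rho$ throughout $[0,\rho]$. Hence, for each typical $\mathbf v$, the successful runs produce $\mathbf U=(U_0,\dots,U_m)$ with density $(1\pm o(1))\rho^{-m-1}$ throughout the cube $[0,\rho]^{m+1}$.

Write $\mathbf v-\sigma\mathbf U$ for the adjusted vector. Up to a factor $1\pm o(1)$, the expectation in the proposition is the average, over uniform $\mathbf U$, of

$$\int_{\mathbf v\text{ typical}}\mu(\mathbf v,\mathbf y)\,f(\mathbf v-\sigma\mathbf U,\mathbf y)\,d\mathbf v\,d\mathbf y.$$

Dropping the restriction to typical $\mathbf v$ increases this integral by a negligible amount, by Lemma 3. By Lemma 2, replacing $\mu(\mathbf v,\mathbf y)$ by $\mu(\mathbf v-\sigma\mathbf U,\mathbf y)$ then changes it by a factor $\exp(\pm31\rho n^2)=1\pm o(1)$. The resulting integral is $\mu(f)$. □

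### 5.4 Moving the Distribution

We now keep $\mathbf v'$ fixed and move $\mathbf y$. If a row has probabilities $q(h)$ given $\bar d$, define for $t\in[0,1]$

$$q_t(h)=\frac{q(h)\,(1-t\pi(h))}{N(t)},\qquad N(t)=1-t\sum_hq(h)\pi(h). \tag{4}$$

We use two kinds of penalty $\pi$. To *force* a value, give it penalty $0$ and give the other value penalty $1$. To *balance* the row, take $\pi(h)=q(h)$, which makes $q_1$ uniform. The rows are treated as follows:

- Outside $I_1,\dots,I_m$, every row of $H_i$ forces $s_i$.
- At the first position of $I_j$, for $j\ge1$, both rows are balanced.
- At every other position $i$ of these blocks, row $(i,a)$ forces $a\,s_{i-1}s_i$.

Let $Q_t$ be the resulting distribution of $\mathbf H$. Then $Q_1$ is uniform on the $2^m$ instantiations $\mathbf h^{\mathbf z}$. For $t\le1/2$, let $\mathbf y_t$ be the log-odds of the new rows, and let $\theta_t$ be the network $(\mathbf v',\mathbf y_t)$.

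**Proposition 2.** *Let $f$ be a measurable function from networks to $[0,1]$.*

*(a) If $0\le t\le\sigma/n^3$, then $\mathbb E[1_{\mathcal G}f(\theta_t)]\ge\frac13\mu(f)-\mathrm{negl}(n)$.*

*(b) If $0\le t\le1/2$ and $\Lambda>0$, then $\mathbb E[1_{\mathcal G}\,1_{L(\mathbf v,\mathbf y)\le\Lambda}\,f(\theta_t)]\le2\exp(62t\Lambda/\sigma+4nt)\,\mu(f)$.*

*Proof.* Algorithm 1 never reads $\mathbf y$. Fixing $\mathbf v$ and the coins of the algorithm therefore fixes $1_{\mathcal G}$, $\mathbf s$ and $\mathbf v'$, and leaves $\mathbf y$ with density proportional to $\mu(\mathbf v,\mathbf y)$.

Forcing translates the log-odds $y$ of a row by $\pm\ln(1-t)$. Balancing adds $\ln(1-tq(+))-\ln(1-tq(-))$, whose derivative in $y$ lies in $[-t,0]$ for $t\le1/2$. So $\mathbf y\mapsto\mathbf y_t$ is a smooth bijection that moves each coordinate by at most $2t$. Its Jacobian determinant $J_t$ lies in $[e^{-4nt},1]$. By a change of variables,

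$$\int\mu(\mathbf v,\mathbf y)f(\mathbf v',\mathbf y)\,d\mathbf y=\int\mu(\mathbf v,\mathbf y_t)\,J_t\,f(\mathbf v',\mathbf y_t)\,d\mathbf y.$$

By Lemma 2, $\mu(\mathbf v,\mathbf y_t)J_t$ and $\mu(\mathbf v,\mathbf y)$ agree within a factor $\exp(62tL(\mathbf v,\mathbf y)/\sigma+4nt)$. In case (a), this factor is $1+o(1)$. Integrating over $\mathbf v$ and the coins, both claims follow from Proposition 1. □

Both of our queries have the form

$$V(\theta)=Pr(\bar d)\sum_{\mathbf h}Pr(\mathbf h\mid\bar d)\,g(w(\mathbf h)),$$

with $g(w)=(1+e^w)[w\ge\lambda]$ for the SDP and $g(w)=|e^w-1|$ for the expected margin. Let $w'$ be the log-odds function of $\mathbf v'$, and let $Z(t)\le1$ be the product of $N(t)$ over all rows. Define

$$F(t)=Z(t)\sum_{\mathbf h}Q_t(\mathbf h)\,g(w'(\mathbf h)).$$

**Proposition 3.** *The function $F$ is a polynomial of degree at most $2n$, and*

$$F(t)=\frac{Z(t)\,V(\theta_t)}{Pr_{\theta_t}(\bar d)}\quad(0\le t\le\tfrac12),\qquad F(1)=\frac{Z(1)}{2^m}\sum_{\mathbf z}g(w'(\mathbf h^{\mathbf z})). \tag{5}$$

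*Proof.* The values $g(w'(\mathbf h))$ do not depend on $t$. In $Z(t)Q_t(\mathbf h)$, each row used by $\mathbf h$ contributes its numerator from Equation 4, and each unused row contributes $N(t)$. This is a product of at most $2n$ affine functions. The two identities follow from the form of $V$ and the description of $Q_1$. □

## 6. The Average-Case Complexity of the Same-Decision Probability

We now have a polynomial whose values near $0$ are queries on nearly random networks, and whose value at $1$ depends on the planted targets. We describe the reductions with real arithmetic. Appendix B shows that polynomially many bits suffice.

### 6.1 The Reduction

Given integers $c_0,\dots,c_m$, let $c(\mathbf z)=c_0+\sum_{j\ge1}c_jz_j$. Counting the $\mathbf z\in\{\pm1\}^m$ with $c(\mathbf z)=0$ is the counting version of subset sum, which is #P-complete under parsimonious reductions (Simon, 1977). Define

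$$W(c_0)=\sum_{\mathbf z}[c(\mathbf z)\ge0]\ \text{ for the SDP},\qquad W(c_0)=\sum_{\mathbf z}|c(\mathbf z)|\ \text{ for the margin}.$$

The number of zeros is $W(c_0)-W(c_0-1)$ in the first case, and $\frac12\bigl(W(c_0+1)-2W(c_0)+W(c_0-1)\bigr)$ in the second. It therefore suffices to compute at most three values of $W$.

Choose $n$, polynomial in the input length, so that $m\le\ell$ and $1+\sum_{j\ge0}|c_j|\le2^\ell$. Let $\gamma=\sigma2^{-4\ell}$ and $\tau_j=\gamma c_j$ for $j\ge1$. Let $\tau_0=\lambda+\gamma(c_0+\frac12)$ for the SDP, and $\tau_0=\gamma c_0$ for the margin. Draw a random network and run Algorithm 1.

On $\mathcal G$, the value $w'(\mathbf h^{\mathbf z})$ differs from $\tau_0+\sum_j\tau_jz_j$ by at most $(m+1)\gamma2^{-3\ell}$. In particular, it is within $\gamma2^\ell\le2^{-3\ell}$ of $\lambda$. Using $|e^w-1|=|w|+O(w^2)$ for the margin, we get

$$g(w'(\mathbf h^{\mathbf z}))=\begin{cases}(1+e^\lambda)\bigl([c(\mathbf z)\ge0]+O(2^{-3\ell})\bigr)&\text{for the SDP,}\\ \gamma\bigl(|c(\mathbf z)|+O(2^{-2\ell})\bigr)&\text{for the margin.}\end{cases}$$

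There are at most $2^\ell$ vectors $\mathbf z$. So the sum in Equation 5 is $W(c_0)+o(1)$, multiplied by the known factor $1+e^\lambda$ or $\gamma$.

Each row has $N(1)\ge q(+)q(-)\ge e^{-|y|}/4$. By a Chernoff bound, there is a constant $C_2$ such that $\sum|y_{ia}|\le C_2n$ except with negligible probability. Let $\mathcal G'$ be the intersection of this event with $\mathcal G$. On $\mathcal G'$ we have $Z(1)\ge2^{-O(n)}$. Hence there is a constant $C_3$ such that

$$\text{on }\mathcal G',\text{ an estimate of }F(1)\text{ within }2^{-C_3n}\text{ yields }W(c_0)\text{ by scaling and rounding.} \tag{6}$$

A *query at $t$* runs the assumed algorithm on $\theta_t$ rounded to $b$ bits. Call the query *good* if $\theta_t$ is regular and the answer has error at most $2^{-\beta}$. Suppose that $b\ge\beta\ge6n$. A regular network has $1/Pr(\bar d)\le1+e^{K+n}$. By Lemma 1 and Equation 5,

$$\text{a good query gives }F(t)\text{ within }2^{4n-\beta},\text{ and then }0\le F(t)\le2^{2n}. \tag{7}$$

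### 6.2 A Linear Number of Bits

*Proof of Theorem 2.* We may assume $\varepsilon\le1$. Let $\Lambda=100C_1n$, so that $\mathbb P(L>\Lambda)\le0.01$. Let $\eta=\eta_0\sigma$, where the rational constant $\eta_0\le1/2$ is small enough that

$$\exp(62\eta\Lambda/\sigma+4n\eta)\le2^{\varepsilon n/2}.$$

Query at $t_i=i\eta/(2n)$ for $i=0,\dots,2n$.

Let $f(\theta)$ be the probability that a query on $\theta$ is not good. Then $\mu(f)\le2^{1-\varepsilon n}$. By Proposition 2(b), the probability that $\mathcal G$ holds, $L\le\Lambda$, and some query is not good is at most $4(2n+1)2^{-\varepsilon n/2}$. So with probability at least $0.98$, the event $\mathcal G'$ holds and all queries are good.

Estimate $F(1)$ by Lagrange interpolation. This multiplies the error in (7) by at most

$$\sum_{i=0}^{2n}\frac{(2n/\eta)^{2n}}{i!\,(2n-i)!}\le\left(\frac{2e}{\eta}\right)^{2n}.$$

If $C$ is large enough, the resulting error is at most $2^{-C_3n}$, and (6) gives $W(c_0)$. The at most three required values are all correct with probability above $0.9$, so $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$. □

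### 6.3 An Inverse-Polynomial Fraction of Networks

When most answers may be wrong, we need two more lemmas, which are proved in Appendix A. The first is a numerically stable form of Sudan's decoder. The second follows Cai and Hemachandra (1991) and Cai et al. (1999).

**Lemma 4.** *Let $J$ and $r$ be positive integers, with $P=J^2r$ sufficiently large. Suppose we are given $P$ rational points $(t_i,f_i)$, where the $t_i\in[0,1]$ are at least $2^{-P}$ apart and $|f_i|\le2^P$. In polynomial time we can compute a list with the following property. If a real polynomial $F$ of degree at most $r$ has $|F(t_i)-f_i|\le2^{-P^4}$ for more than $2Jr$ indices, then some member of the list is within $2^{-P}$ of $F(1)$.*

**Lemma 5.** *Suppose that a randomized polynomial-time algorithm, given any subset sum instance, outputs a list that contains its number of solutions with probability at least $2/3$. Then $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.*

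*Proof of Theorem 1.* Let $r=2n$, $J=30n^k$ and $P=J^2r=1800n^{2k+1}$. Query at $t_i=i\sigma/(n^3P)$ for $i=1,\dots,P$. Let $f_i$ be the resulting estimate of $F(t_i)$, clipped to $[0,2^{2n}]$.

Let $f(\theta)$ now be the probability that a query on $\theta$ is good, so that $\mu(f)\ge n^{-k}-2^{-n}$. By Proposition 2(a), for each $i$, the probability that $\mathcal G'$ holds and query $i$ is good is at least $n^{-k}/5$. The fraction of good queries, counted as zero outside $\mathcal G'$, lies in $[0,1]$ and has at least this mean. Hence, with probability at least $n^{-k}/10$, the event $\mathcal G'$ holds and at least $Pn^{-k}/10=3Jr$ queries are good.

For large $n$ we have $\beta-4n\ge P^4$ and $P\ge C_3n$. By (7), Lemma 4 and (6), we obtain a list of integers that contains $W(c_0)$ with probability at least $n^{-k}/10$. The union of the lists from $n^{k+1}$ independent runs contains it with probability $1-o(1)$. Combining the lists for the at most three required values of $W$ gives a polynomial-size list for the number of zeros. Lemma 5 completes the proof. □

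## 7. Computing the Leading Bits of the Same-Decision Probability

We finally show that a linear number of bits can be obtained. For constant $\sigma$ this is to be expected, since the attributes then almost determine $D$. The following argument, which truncates the inversion formula of Gil-Pelaez (1951), also covers weak sensors.

*Proof of Theorem 3.* Let $Y(\mathbf h)=(w(\mathbf h)-\lambda)/\sigma$ and $\mathrm{Si}(x)=\int_0^x\frac{\sin t}{t}\,dt$. Our estimate is

$$\widehat S=\frac12+\frac1\pi\sum_{\mathbf h}Pr(\mathbf h)\,\mathrm{Si}(Y(\mathbf h)).$$

*Running time.* On a rounded network, $|Y|\le B$ for some $B$ polynomial in $n$. The Taylor polynomial of $\mathrm{Si}$ of degree $O(B+n)$ has error at most $2^{-n}$ on this range, so we need only polynomially many moments of $Y$. A forward pass computes them. For each value of $D$ and $H_i$, it stores the probability-weighted moments of the partial sum in Equation 1, and updates them by the binomial theorem. Polynomially many bits suffice throughout.

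*Error.* Let $\phi(t)=\sum_{\mathbf h}Pr(\mathbf h)e^{\mathrm{i}tY(\mathbf h)}$ for the unrounded network, and let $R=2^{4n}$. In a regular network, $|RY|\ge2^n$. We have $|\mathrm{Si}(x)-\pi/2|\le2/x$ for $x>0$, and $\mathrm{Si}(RY)-\mathrm{Si}(Y)=\int_1^R\sin(tY)\,dt/t$. Therefore

$$|SDP-\widehat S|\le2^{-n}+\int_1^R|\phi(t)|\,\frac{dt}{t}. \tag{8}$$

Fix $t\ge1$, and condition on $D$, on $H_n$, and on all attributes of odd index. The remaining attributes are independent. Each enters $Y$ linearly, with coefficient

$$\chi_i=(v_i+u_ih_{i-1}+u_{i+1}h_{i+1})/\sigma.$$

If $H_i=+1$ has conditional probability $p$, its factor in the conditional characteristic function has modulus

$$\sqrt{1-4p(1-p)\sin^2(t\chi_i)}.$$

Let $m_i$ be the maximum of this modulus over the values of $D$, $H_{i-1}$ and $H_{i+1}$. Then $|\phi(t)|\le\prod m_i$, where the product is over even $i<n$. The $m_i$ are independent, since $m_i$ depends only on the tables of $H_i$ and $H_{i+1}$.

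Given all parameters except $x_{ia}$, where $a=h_{i-1}$, Equation 2 shows that $\chi_i$ is a constant plus $G/2$ for a standard logistic $G$. This density is bounded and unimodal, so $\mathbb P(|\sin(t\chi_i)|\le\delta)=O(\delta)$ uniformly in $t\ge1$. Hence, with probability at least $1/2$, the sines for all four values of the neighbors are bounded away from zero, and all parameters of the two tables are bounded by a constant. On this event, $m_i\le1-\Omega(1)$.

It follows that $\mathbb E|\phi(t)|\le2^{-\Omega(n)}$, uniformly in $t\ge1$. Since $\ln R=O(n)$, Markov's inequality bounds the right side of Equation 8 by $2^{-\Omega(n)}$, with probability $1-2^{-\Omega(n)}$. Finally, $\mathrm{Si}$ is bounded and 1-Lipschitz. By Lemma 1, rounding a regular network changes both $SDP$ and $\widehat S$ by at most $2^{-n}$. □

## 8. Conclusion

We have shown that the hardness of the exact SDP does not depend on tuned tables or on difficult inference. Unless $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$, no improvement in pruning, ordering or compilation gives a polynomial-time exact algorithm for even an inverse-polynomial fraction of chain-augmented Naive Bayes networks with sufficiently precise uniform tables. The same holds for the non-myopic VOI with the margin reward. For uniform tables and exponentially small failure probability, the number of bits of the SDP available in polynomial time is $\Theta(n)$, under the same assumption.

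Our lower bounds concern exact and high-precision computation, and they leave two cases open. The proof uses the chain to tie attributes together, so it does not cover Naive Bayes networks with no links. It also needs table entries with at least linearly many bits, so it does not cover tables of low precision.

## Appendix A. Proofs

*Proof of Lemma 3.* Except with negligible probability, all $|G_j|\le\ell/2$, so all parameters have absolute value at most $X=\sigma(K+\ell/2)$. Then $|e_i|\le X$, and Equation 2 gives $|v_i\pm u_i|\le3X/2\le\sigma\ell$. This proves condition 1.

For condition 2, suppose a row gives $H_i=+1$ probability $p$ under $d$ and $q$ under $\bar d$. One value of $H_i$ then has log-likelihood ratio at least $|p-q|$, and the other has at most $-|p-q|$. Call $i$ *strong* if $x_{ia}\ge\sigma$ and $y_{ia}\le-\sigma$ in all its rows. In that case $|p-q|\ge\tanh(\sigma/2)\ge\sigma/3$. Attributes are strong independently with probability $\Omega(1)$, so $\Omega(n)$ of them are strong except with negligible probability.

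Choosing $h_1,h_2,\dots$ in turn, always with the larger ratio, gives $w(\mathbf h)\ge x_0+\Omega(\sigma n)$. Always choosing the smaller ratio gives $w(\mathbf h)\le x_0-\Omega(\sigma n)$. Since $|x_0|\le\sigma\ell$ and $|\lambda|\le K\sigma\sqrt n$, condition 2 follows.

For condition 3, Fourier inversion gives

$$p_j(x)=\frac1{2\pi}\int\phi_j(t)\cos(tx)\,dt,\qquad \phi_j(t)=\left(\frac{\sin(\zeta t/2)}{\zeta t/2}\right)^2\prod_{\text{tuning }i\in I_j}\cos(t\xi_i/\sigma).$$

We split the integral at $|t|=1/(8\ell)$. The inner part is a 1-Lipschitz function of $x$. Under condition 1 we have $|\xi_i|/\sigma\le3\ell$, so its integrand is nonnegative for $|x|\le8\ell$. For $|t|\le1/(3\ell^3)$, the product of cosines is at least $1-\ell^4(3\ell t)^2/2\ge1/2$, and the other two factors are each at least $1/2$. The inner part is therefore at least $1/(24\pi\ell^3)>1/(80\ell^3)$.

For the outer part, note that the $\xi_i$ at tuning positions are independent, since they depend on disjoint pairs of tables. Given all parameters except $x_{i+}$, the variable $\xi_i/\sigma$ is a constant plus $G/4$ or $G/2$. The logistic characteristic function $\varphi(t)=\pi t/\sinh(\pi t)$ is positive and decreasing in $|t|$. So for $|t|\ge1/(8\ell)$,

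$$\mathbb E\cos^2(t\xi_i/\sigma)\le\frac{1+\varphi(t/2)}2\le1-\Omega(\ell^{-2}).$$

The first factor of $\phi_j$ has integral $2\pi/\zeta$. By the Cauchy–Schwarz inequality and independence,

$$\mathbb E\int_{|t|>1/(8\ell)}|\phi_j(t)|\,dt\le\frac{2\pi}{\zeta}\bigl(1-\Omega(\ell^{-2})\bigr)^{\ell^4/2}=e^{-\Omega(\ell^2)}.$$

By Markov's inequality, this integral is at most $2^{-\ell}$ for every $j$, except with negligible probability. Adding the two parts gives condition 3. □

*Proof of Lemma 4.* Let $\|\cdot\|$ denote the sum of the absolute values of the coefficients of a polynomial. Suppose a polynomial $p$ of degree at most $s$ satisfies $|p|\le A$ at $s+1$ points of $[0,1]$ that are at least $\Delta$ apart. Lagrange's formula gives

$$\|p\|\le A(s+1)(2/\Delta)^s\le A(4/\Delta)^s. \tag{9}$$

By linear algebra, find a nonzero rational polynomial $Q(t,y)$ that vanishes at all the given points and has degree at most $Jr$ in $t$ and at most $J$ in $y$. One exists because $(Jr+1)(J+1)>P$. Scale it so that its largest coefficient has absolute value $1$.

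Let $\epsilon=2^{-P^4}$, and let $F$ be as in the lemma. Equation 9 gives $\|F\|\le2^{O(P^2)}$. The polynomial $Q(t,F(t))$ has degree at most $2Jr$, and has absolute value at most $\epsilon2^{O(P^2)}$ at more than $2Jr$ of the $t_i$. By Equation 9 again,

$$|Q(t,F(t))|\le\epsilon\,2^{O(P^2)}\quad\text{for all }t\in[0,1].$$

Let $\Delta=2^{-C_4P^2}$ and $\mathcal T=\{1-i\Delta:0\le i\le Jr\}$. For a large enough absolute constant $C_4$, the bound on $\|F\|$ gives $|F(t)-F(1)|\le2^{-P-1}$ on $\mathcal T$. The coefficient of some power of $y$ in $Q$ is a polynomial in $t$ of norm at least $1$. By Equation 9, there is thus a $t^*\in\mathcal T$ for which $R(y)=Q(t^*,y)$ satisfies

$$\|R\|\ge(\Delta/4)^{Jr}\ge2^{-O(P^3)}.$$

Let $y^*=F(t^*)$ and $\delta=2^{-P-2}$. Suppose every complex root $\omega$ of $R$ is at distance at least $\delta$ from $y^*$. Factoring

$$R(y)=R(y^*)\prod_\omega\left(1+\frac{y-y^*}{y^*-\omega}\right)$$

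gives $\|R\|\le|R(y^*)|\,(1+(1+|y^*|)/\delta)^J\le\epsilon2^{O(P^3)}$. For large $P$ this contradicts the lower bound, so some root is within $\delta$ of $y^*$.

For each $t\in\mathcal T$ with $Q(t,\cdot)\ne0$, approximate all complex roots of $Q(t,\cdot)$ within $\delta$, and list the real parts. This takes polynomial time (Pan, 2002). One listed number is within $2\delta+2^{-P-1}=2^{-P}$ of $F(1)$. □

*Proof of Lemma 5.* By parsimonious reductions and repetition, we obtain polynomial-size lists for every #P function, with exponentially small error probability. We use them to compute the permanent of an $N\times N$ zero-one matrix, which is #P-hard (Valiant, 1979). We first work modulo a prime $p$ of size polynomial in $N$.

Let $A$ be a $j\times j$ matrix over $\mathbb F_p$, with $2\le j\le N$. Interpolate a matrix $A(x)$ of polynomials of degree less than $j$, such that $A(i)$ is $A$ without its first row and $i$th column. The polynomial $P_A(x)=\operatorname{per}A(x)$ has degree less than $N^2$, and

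$$\operatorname{per}A=\sum_{i=1}^jA_{1i}P_A(i).$$

Lift the coefficients of $A(x)$ to $\{0,\dots,p-1\}$. The permanent of the lifted matrix has nonnegative coefficients below $2^B$, for some $B$ polynomial in $N\log p$. Its value at $x=2^B$ encodes all these coefficients. That value is the permanent of a nonnegative integer matrix, which is a #P function.

We therefore obtain a list of at most $(N\log p)^a$ polynomials over $\mathbb F_p$ of degree less than $N^2$ that contains $P_A$, where $a$ is a constant. If $p>N^2(N\log p)^{2a}$, exhaustive search finds an $x^*\in\mathbb F_p$ at which all distinct candidates differ. One recursive call computes $\operatorname{per}A(x^*)$, which identifies $P_A$ and hence $\operatorname{per}A$.

The condition on $p$ holds for all primes above a fixed polynomial in $N$. Chinese remaindering over the first $N^2$ such primes gives the integer permanent. □

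## Appendix B. Finite Precision

We simulate the reductions of Section 6 by revealing polynomially many bits of each real random variable. Except with exponentially small probability, the sampled parameters have polynomial magnitude. All required quantities are then computable to any polynomial number of bits from Equations 2, 4 and 5. The estimates in the proof of Lemma 2 control the errors in recovering $\theta$ from $(\mathbf v,\mathbf y)$. Two kinds of discontinuous step remain.

First, Algorithm 1 tests the signs of affine forms in $\mathbf v$. Once its coins are fixed, these come from a family of $2^{O(n)}$ forms, each with a nonzero integer coefficient on some coordinate. By Lemma 2, the conditional density of a coordinate has a $(31n^2/\sigma)$-Lipschitz logarithm, and so is at most $31n^2/\sigma$. By a union bound, all these forms have absolute value at least $2^{-O(n)}$, except with probability $2^{-n}$. Polynomial precision thus decides every test correctly.

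Second, the probabilities of $\theta_t$ are rounded to $b$ bits. In the ensemble, each table entry has density at most $4e^K/\sigma$ on $(0,1)$. The probability that some entry is within $2^{-B}$ of a multiple of $2^{-b}$ is therefore $O(n2^{b-B}/\sigma)$. Proposition 2(b), with $\Lambda=n^2$, transfers this bound to $\theta_t$ on $\mathcal G$, at the cost of a factor $2^{\mathrm{poly}(n)}$ that does not depend on $B$. A sufficiently large polynomial $B$ makes the probability exponentially small for all queries together.

Hence, on $\mathcal G$, the simulation submits exactly the same networks as the ideal reduction, except with exponentially small probability. The bounds in (6) and (7) have room for the remaining numerical error. We stop any run that exceeds the polynomial time bound.
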